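# Pathwise Gradients for Wright–Fisher Diffusions: An Exponential Lower Bound for Non-Anticipating Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiating sample paths is the standard scalable way to fit stochastic differential equations, and Wright–Fisher models were proposed as an application of the stochastic adjoint method. We show that this approach has a sharp limit at the scaled mutation rate $\sqrt2-1$. Below this rate, take any non-anticipating solver for the one-locus model that is absolutely continuous in the parameter. If its step size and Wasserstein transition error are at most a small $\varepsilon$, then the second moment of its gradient, integrated over any fixed parameter interval, is at least $\exp(c/\varepsilon)$. This is tight up to a logarithm in the exponent. Conversely, for coupled Wright–Fisher systems with diagonal noise and $C^1$ drift, the exact pathwise gradient exists and is unbiased at all positive mutation rates. When all rates exceed $\sqrt2-1$, its directional derivatives satisfy a dimension-free variance bound. The constant $\sqrt2-1$ was known for the exact Bessel flow. We show that no solver in this class can lower it.

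## 1 Introduction

The stochastic adjoint method of Li, Wong, Chen and Duvenaud [1] computes the derivative of the solution of a stochastic differential equation (SDE) with the noise held fixed. Their analysis assumes smooth coefficients with bounded derivatives. Among the applications they propose is fitting the selection and mutation parameters of Wright–Fisher models. These models fall outside the assumptions, since their diffusion coefficient behaves like a square root at a boundary that the process can reach.

One might hope that a careful solver removes the difficulty. The square root can be smoothed, and the noise can be reparameterized in many ways. Fitting a model only requires samples with approximately the right law, and solvers with the same law can have very different derivatives.

In this work, we determine when such a repair is possible. The answer depends on the smaller of the two scaled mutation rates, denoted $\theta$.

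| Mutation rate | Exact pathwise gradient | Smallest second moment of an $\varepsilon$-accurate solver |
|---|---|---|
| $\theta>\sqrt2-1$ | unbiased, finite variance | $O(1)$ |
| $0<\theta<\sqrt2-1$ | unbiased, infinite variance | between $e^{c/\varepsilon}$ and $e^{C\log(1/\varepsilon)/\varepsilon}$ |

*Table 1: The one-locus model. Solvers are non-anticipating and absolutely continuous in the parameter (Definition 4.1). Second moments are integrated over a parameter interval.*

The lower bound, in Section 4, is our main result. Its difficulty is that accuracy in law says nothing about the derivative at any particular parameter value. We therefore follow a whole interval of parameter values, and show that the conditional laws of its two endpoints force the solver to stretch it.

The upper bound, in Section 3, holds for any number of interacting loci. Here the difficulty is that paths can merge at the boundary, so the theory of flows of diffeomorphisms does not apply. We show that the correct adjoint resets a coordinate whenever that coordinate touches the boundary, and that this introduces no bias.

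The closest earlier result is due to Elad Altman [2]. He found the critical moment exponent, and with it the threshold, for the derivative of a scalar Bessel process in its starting point. That result concerns one reparameterization, the exact flow. Ours covers all solvers in Definition 4.1, including those whose gradients do not converge to the exact one, and it gives the rate of blow-up.

## 2 Background: Wright–Fisher Diffusions

### 2.1 The Models

Write $a(x)=x(1-x)$ and $\sigma=\sqrt{2a}$. The *one-locus model* on the horizon $[0,T]$ is

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad b(x)=\theta_0(1-x)-\theta_1x+\alpha\,a(x),\tag{1}$$

with $X_0=x_0\in(0,1)$. Here $\alpha\in\mathbb R$ is the selection coefficient. The numbers $\theta_0,\theta_1>0$ are the scaled mutation rates, equal to $4N\mu$ in genetic notation. The process can reach $0$ exactly when $\theta_0<1$. We let $\lambda$ denote any one of $x_0,\alpha,\theta_0,\theta_1$. It ranges over a nondegenerate compact interval $\Lambda$ of admissible values.

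The *coupled model* on $[0,1]^d$ has the diagonal noise considered in [1]:

$$dZ^i_t=b_i(Z_t,\lambda)\,dt+\sigma(Z^i_t)\,dW^i_t,\qquad Z_0=z(\lambda)\in(0,1)^d.\tag{2}$$

The $W^i$ are independent, and $b$ and $z$ are $C^1$. The scalar $\lambda$ may be any direction in a larger parameter space. We say that the *mutation rates are at least* $\theta$ if

$$b_i\ge\theta\ \text{ on }\{z_i=0\},\qquad b_i\le-\theta\ \text{ on }\{z_i=1\}.$$

For $\theta>0$, equation (2) has a unique strong solution [3].

### 2.2 Squared Bessel Kernels

Near $0$, model (1) looks like the squared Bessel process with generator $L_\theta=x\partial_x^2+\theta\partial_x$, where $\theta=\theta_0$. Its time-$h$ kernel $P_h^\theta(x,\cdot)$ is a Gamma law with scale $h$ and shape $\theta+n$, where $n$ is Poisson with mean $x/h$ [4, Ch. XI]. Differentiating the Poisson weights and integrating by parts gives the classical identity

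$$(P^\theta_hG)'=P_h^{\theta+1}(G')\tag{3}$$

for bounded Lipschitz $G$. The density of $P_h^{\theta+1}$ is at most $1/h$.

The critical exponent of [2], in our normalization, is

$$p_*(\theta)=\frac{(1-\theta)^2}{1-2\theta}\quad\text{for }\theta<\tfrac12,\qquad p_*(\theta)=\infty\quad\text{otherwise}.$$

For $\theta<1/2$ its Hölder conjugate is $(1-\theta)^2/\theta^2$. It equals $2$ at $\theta=\sqrt2-1$.

## 3 Sensitivity at the Boundary

### 3.1 The Adjoint with Resets

Define the multipliers

$$M^i_{s,t}=\exp\Big(\int_s^t\sigma'(Z^i_r)\,dW^i_r-\frac12\int_s^t\sigma'(Z^i_r)^2\,dr\Big)$$

if $Z^i$ stays in $(0,1)$ throughout $[s,t]$, and set $M^i_{s,t}=0$ otherwise. Let $J$ solve

$$J^i_t=M^i_{0,t}J^i_0+\int_0^tM^i_{s,t}R^i_s\,ds,\qquad R_s=\nabla b(Z_s)J_s+\partial_\lambda b(Z_s),\qquad J_0=z'(\lambda).\tag{4}$$

Since $\mathbb E[M^i_{s,t}\mid\mathcal F_s]\le1$, Picard iteration gives a unique adapted solution with $\sup_t\mathbb E|J_t|<\infty$.

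**Theorem 3.1.** *Suppose the mutation rates in (2) are at least some $\theta>0$. Then $\lambda\mapsto Z_t$ is Lipschitz and differentiable as a map into $L^1$, with derivative $J_t$. In particular, for every $C^1$ loss $\mathcal L$,*

$$\partial_\lambda\mathbb E\,\mathcal L(Z_T)=\mathbb E[\nabla\mathcal L(Z_T)J_T].$$

See Appendix A.2 for the proof. Regrouping the Picard series gives the reverse-mode form

$$\nabla\mathcal L(Z_T)J_T=A_0J_0+\int_0^TA_s\,\partial_\lambda b\,ds,\qquad A^i_s=M^i_{s,T}\,\partial_i\mathcal L(Z_T)+\int_s^TM^i_{s,t}\,(A_t\nabla b)^i\,dt.$$

This is the adjoint process of [1] in integral form, with $A^i$ reset to zero whenever $Z^i$ is on the boundary. We do not claim that the path can be reconstructed backward from $Z_T$.

### 3.2 Moments of the Gradient

**Theorem 3.2.** *Under the same assumptions, $\mathbb E|J_T|^p<\infty$ for $1\le p<p_*(\theta)$. If $\theta>\sqrt2-1$, then*

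$$\mathbb E|J_T|^2\le C\Big(1+\sum_i\frac{(J^i_0)^2}{a(Z_0^i)}\Big).$$

*The constant depends only on $\theta$, $T$, and bounds on $\|\nabla b\|_{\rm op}$ and $|\partial_\lambda b|$. It does not depend on $d$.*

The exponent is already sharp for one locus, as the Bessel case [2] suggests.

**Proposition 3.3.** *In model (1), let $\theta=\min(\theta_0,\theta_1)$. For each of the four choices of $\lambda$, we have $\mathbb E|J_T|^p=\infty$ whenever $p>p_*(\theta)$.*

The proofs are in Appendices A.3 and A.4.

These results determine how much averaging helps when $\theta<\sqrt2-1$. By the Marcinkiewicz–Zygmund strong law and its converse, the mean of $n$ independent copies of $J_T$ has error $o(n^{-r})$ almost surely for every $r<\theta^2/(1-\theta)^2$. For every larger $r$, the error is almost surely not $O(n^{-r})$. At $\theta=0.01$, this exponent is about $10^{-4}$.

## 4 A Lower Bound for Numerical Solvers

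### 4.1 Accuracy Forces Large Gradients

Let $S^\lambda_t$ be the transition semigroup of (1).

**Definition 4.1.** An *$\varepsilon$-accurate solver* consists of a deterministic grid in $[0,T]$, a filtration $(\mathcal F_t)$, and adapted random functions $\tilde X_t:\Lambda\to[0,1]$ at the grid times. The grid contains $0$ and $T$ and has mesh at most $\varepsilon$. We require:

1. $\tilde X_0=x_0$, and each $\tilde X_t$ is almost surely absolutely continuous in $\lambda$.
2. For every $\lambda$, all grid times $s<t$, and every $1$-Lipschitz $f$,
$$\big|\mathbb E[f(\tilde X_t(\lambda))\mid\mathcal F_s]-S^\lambda_{t-s}f(\tilde X_s(\lambda))\big|\le\varepsilon\quad\text{a.s.}$$

Condition 1 is the usual requirement for differentiating through a sampler. Condition 2 says that the solver is accurate in law and *non-anticipating*: its past says little more about its future than its current value does.

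A one-step scheme $\tilde X_{k+1}=F_k(\tilde X_k,\lambda,\xi_k)$ with independent noises $\xi_k$ satisfies condition 2 if its Wasserstein error is at most $\varepsilon$ from every starting point and over every time lag. The noises can be of any kind. We assume neither strong convergence nor convergence of derivatives, and we place no limit on computation.

**Theorem 4.2.** *In model (1), let $\lambda$ be any of $x_0,\alpha,\theta_0,\theta_1$. Suppose that $p>p_*(\min(\theta_0,\theta_1))$ at some point of $\Lambda$. There are $c,\varepsilon_0>0$, depending only on the model, $T$, $\Lambda$ and $p$, such that every $\varepsilon$-accurate solver with $\varepsilon\le\varepsilon_0$ satisfies*

$$\int_\Lambda\mathbb E\,|\partial_\lambda\tilde X_T|^p\,d\lambda\ \ge\ e^{c/\varepsilon}.$$

*In particular, this holds with $p=2$ when a mutation rate is below $\sqrt2-1$.*

The true gradient $\partial_\lambda\mathbb EX_T$ is bounded. Below the threshold, a minibatch mean therefore needs $e^{\Omega(1/\varepsilon)}$ paths just to keep its integrated mean squared error bounded. Exact transition sampling does not help. With $L$ equal steps it has $\varepsilon=T/L$, so every absolutely continuous step-by-step reparameterization has second moment $e^{\Omega(L)}$.

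Some averaging over $\lambda$ is necessary, since a solver can be made locally constant near any one parameter value. The threshold is sharp, and the rate is sharp up to a logarithm.

**Proposition 4.3.** *For all small $\varepsilon$, model (1) has an $\varepsilon$-accurate solver with*

$$\sup_{\lambda\in\Lambda}\mathbb E|\partial_\lambda\tilde X_T|^2\le e^{C\log(1/\varepsilon)/\varepsilon}.$$

*If both mutation rates exceed $\sqrt2-1$ throughout $\Lambda$, the bound can be replaced by a constant.*

The two solvers are idealized: they are the exact solutions of a smoothed SDE and of (1), respectively. See Appendix A.7.

### 4.2 Stretching an Interval of Parameters

The core of Theorem 4.2 is a statement about any family of chains that resembles a squared Bessel chain inside a fixed window. Write $\|f\|_{BL}=\max(\|f\|_\infty,\operatorname{Lip}f)$.

**Lemma 4.4 (Stretching).** *Let $0<\theta<1/2$ and $p>p_*(\theta)$, and let $q=p/(p-1)$. There are $h,\delta,c>0$ and an interval $I=[l,u]\subset(0,\infty)$ with the following property.*

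*Let $Y_0,\dots,Y_N:\Lambda\to[0,\infty)$ be random absolutely continuous functions adapted to a filtration $(\mathcal G_k)$. Suppose that for all $\lambda$, all $k<N$, and all $f$ with $\|f\|_{BL}\le1$,*

$$\big|\mathbb E[f(Y_{k+1}(\lambda))\mid\mathcal G_k]-P_h^\theta f(Y_k(\lambda))\big|\le\delta\quad\text{a.s. on }\{l/2<Y_k(\lambda)<2u\}.\tag{5}$$

*Then for any $\lambda_-,\lambda_+\in\Lambda$,*

$$\Big(\int_\Lambda\mathbb E|Y_N'|^p\,d\lambda\Big)^{1/p}\ge c\,|\Lambda|^{-1/q}\,e^{cN}\;\mathbb P\big(Y_0(\lambda_-)\le l,\ Y_0(\lambda_+)\ge u\big).$$

The following heuristic explains the exponent. Measure time by the clock $\int dt/X_t$. The probability that one path stays in a wide window decays at rate about $(1-\theta)^2/4$. By (3), the expected *length* of the image of the surviving parameters decays at the smaller rate $\theta^2/4$. A comparatively large length is thus carried by a very rare event. Hölder's inequality turns this into exponential growth when $q\theta^2<(1-\theta)^2$.

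It is essential that $\delta$ does not depend on $N$. The lemma can then be applied at allele frequencies of order $\varepsilon$, where each step takes time of order $\varepsilon$. This gives $N\asymp1/\varepsilon$. The proofs of the lemma and the theorem are in Appendices A.5 and A.6.

## 5 Related Work

**Derivatives of singular flows.** Vostrikova [5] studied the regularity of Bessel flows. Elad Altman [2] connected their derivative with the dimension shift (3), proved the associated martingale property, and found the exponent $p_*$. Section 3 extends these facts to parameter derivatives of coupled systems. Resetting a derivative at the boundary is familiar for reflected diffusions [6, 7]. Our oscillating test functions come from the theory of supercritical inverse-square potentials [8].

**Variance of pathwise gradients.** Wang, Blanchet and Glynn [9] observed numerically that the variance of their estimator for a square-root diffusion grows as the drift at the boundary decreases. Exploding gradients are well documented for chaotic simulators [10]. The choice of reparameterization is known to affect variance [11], and reversible solvers can recover the exact gradient of a discretization [12]. Theorem 4.2 concerns that discrete gradient, however it is computed.

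**Lower bounds and couplings.** Hefter and Jentzen [13] proved polynomial lower bounds for strong approximation of Cox–Ingersoll–Ross processes from equidistant Brownian values. Backhoff-Veraguas, Källblad and Robinson [14] showed that synchronous coupling is optimal among bicausal couplings for a class of scalar SDEs. This suggests that changing the noise cannot help an exact non-anticipating simulator in continuous time. Lemma 4.4 gives a quantitative bound that also tolerates a fixed error in law at every step.

## 6 Discussion

Pathwise gradients remain unbiased for Wright–Fisher models well outside the smooth setting of [1]. Below mutation rate $\sqrt2-1$, however, making a non-anticipating solver more accurate forces the second moment of its gradient to grow exponentially. We have not treated equality at the threshold. The constant $c$ from our proof is small, and we have not optimized it.

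The obstruction is specific to differentiating sample paths. For one locus, $M$ is the density of the change of measure that adds $1-2x$ to the drift (Appendix A.2). One can switch on this extra drift at a uniformly random time $s$ and output

$$T\,\partial_\lambda b(X_s)\,e^{\int_s^Tb'(X_t)dt}\,\mathcal L'(X_T).$$

By (4), this is a bounded unbiased estimator for any drift parameter, in the spirit of [9]. Whether coupled systems admit an estimator with the cost of one adjoint solve and dimension-free variance below the threshold remains open. Our lower bound also leaves open samplers that look ahead, for instance by drawing the terminal value first.

## Appendix

### A.1 Notation and Two Basic Facts

We write $\mathbb E_s$ for conditional expectation given $\mathcal F_s$. The positive constants $c,C$ may change from line to line.

First, $a'^2=1-4a$ and $\sigma\sigma'=a'$. If $\|\nabla b\|_{\rm op}\le K$, then comparing $b_i$ with its value on the nearer face gives

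$$b_i(z)\,a'(z_i)\ge\theta-2(K+2\theta)\,a(z_i).\tag{6}$$

Second, a continuous semimartingale $D$ with $d\langle D\rangle\le C|D|\,dt$ has zero local time at $0$ [4, Lemma IX.3.3]. Since $|\sigma(x)-\sigma(y)|^2\le2|x-y|$, this applies to each coordinate of the difference of two solutions.

It also applies to $Z^i$ and $1-Z^i$. Tanaka's formula then gives $\int_0^T1\{Z^i_t=0\}\,b_i\,dt=0$, and likewise at $1$. Because $\theta>0$, each coordinate spends zero time on the boundary.

### A.2 Proof of Theorem 3.1

*The multipliers have mean one.* Suppose $Z^i_s\in(0,1)$, and stop $M^i_{s,\cdot}$ at the first time $\tau$ when $a(Z^i)\le\delta$. By Girsanov's theorem, the stopped multiplier defines a measure under which $Z^i$ has drift $b_i+a'$ until $\tau$.

Under this measure, $-\log a(Z^i)$ has drift $2-b_ia'/a$, which is at most $C$ by (6). Hence $\{\tau\le t\}$ has conditional probability at most $(C-\log a(Z^i_s))/\log(1/\delta)$. Letting $\delta\to0$ gives

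$$\mathbb E_sM^i_{s,t}=1.\tag{7}$$

*Difference quotients.* Let $Z^\eta$ be the solution at $\lambda+\eta$. Let $D=(Z^\eta-Z)/\eta$, and let $R^\eta$ be the drift of $D$. We fix a coordinate and drop its index. Tanaka's formula gives

$$\mathbb E|D_t|=|D_0|+\int_0^t\mathbb E[\operatorname{sgn}(D_s)R^\eta_s]\,ds.\tag{8}$$

Summing over coordinates and using Grönwall's inequality bounds $\mathbb E|D_t|$ uniformly in $t$ and $\eta$. This proves the Lipschitz claim. With Doob's inequality, it also shows that $Z^\eta\to Z$ uniformly in probability.

Call $t$ *good* if $a(Z_t)>\delta$ and $|Z^\eta_t-Z_t|<\delta/2$. At good times, let $B_t$ be the average of $\sigma'$ between $Z_t$ and $Z^\eta_t$. At other times, let $B_t=0$. Then $B$ is bounded. Let $\mathcal E$ be the stochastic exponential of $\int B\,dW$, and put

$$N_{s,t}=1\{\text{all times in }[s,t]\text{ are good}\}\,\mathcal E_t/\mathcal E_s,\qquad \bar D_t=N_{0,t}D_0+\int_0^tN_{s,t}R^\eta_s\,ds.$$

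On good intervals,

$$dD=R^\eta dt+BD\,dW,\qquad d|D|=\operatorname{sgn}(D)R^\eta dt+B|D|\,dW.$$

Variation of constants in both equations yields

$$|D_t-\bar D_t|=|D_t|-N_{0,t}|D_0|-\int_0^tN_{s,t}\operatorname{sgn}(D_s)R^\eta_s\,ds.$$

Indeed, both sides equal $|D_r|\mathcal E_t/\mathcal E_r$ if $r$ is the last bad time in $[0,t]$, and both vanish if there is no bad time.

Take expectations and substitute (8). By (7), for almost every $s$ we have $0\le1-\mathbb E_sN_{s,t}\le\mathbb E_s|N_{s,t}-M_{s,t}|$. Comparing $\bar D$ with (4), we obtain

$$\begin{aligned}\tfrac12\mathbb E|D_t-J_t|\le{}&|D_0-J_0|+\int_0^t\mathbb E|R^\eta_s-R_s|\,ds\\&+|J_0|\,\mathbb E|N_{0,t}-M_{0,t}|+\int_0^t\mathbb E\big[|R_s|\,|N_{s,t}-M_{s,t}|\big]ds.\end{aligned}$$

*Passing to the limit.* Let $\eta\to0$ and then $\delta\to0$. On $\{M_{s,t}>0\}$, we have $N_{s,t}\to M_{s,t}$ in probability. Moreover, (7) gives

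$$\mathbb E_s|N_{s,t}-M_{s,t}|\le2\,\mathbb E_s(M_{s,t}-N_{s,t})_+.$$

The last two terms therefore vanish by dominated convergence.

Returning to vectors, the $C^1$ assumption gives $\mathbb E|R^\eta_s-R_s|\le C\,\mathbb E|D_s-J_s|+o(1)$. Thus the bounded function $F(t)=\limsup_{\eta\to0}\mathbb E|D_t-J_t|$ satisfies $F(t)\le C\int_0^tF$. Hence $F=0$. ∎

### A.3 Proof of Theorem 3.2

We may assume $p>1$ and, after lowering $\theta$ if necessary, $\theta<1/2$.

*Truncation.* Switch coordinate $i$ off when $a(Z^i)$ reaches $\delta$, and on again when it returns to $2\delta$. Define $J^\delta$ by setting a coordinate to zero while it is off, and by

$$dJ^{\delta,i}=(\nabla b\,J^\delta+\partial_\lambda b)^i\,dt+\sigma'(Z^i)J^{\delta,i}\,dW^i$$

while it is on. This process solves (4) with multipliers that are dominated by $M$ and converge to $M$ as $\delta\to0$. By Grönwall's inequality, $J^\delta_T\to J_T$ in $L^1$. By Fatou's lemma, it suffices to bound $J^\delta$ uniformly in $\delta$. We drop the superscript.

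*A Lyapunov function.* Put

$$\gamma=\frac{p-1+\theta}2,\qquad\kappa=\gamma^2-\frac{p(p-1)}4=\frac{\theta^2-(p-1)(1-2\theta)}4.\tag{9}$$

Then $\kappa>0$ exactly when $p<p_*(\theta)$. Write $a_i=a(Z^i)$ and $U_i=|J^i|^pa_i^{-\gamma}$. Switching can only decrease $U_i$. While coordinate $i$ is on, Itô's formula bounds the drift of $U_i$ by

$$U_i\Big[\Big(\frac{p(p-1)}4+\gamma(\gamma+1)-p\gamma\Big)\frac{a_i'^2}{a_i}-\gamma\frac{b_ia_i'}{a_i}+2\gamma\Big]+p|J^i|^{p-1}|R^i|\,a_i^{-\gamma}.$$

By (6), the bracket is at most $C-\kappa/a_i$. Young's inequality gives, for any $v\ge0$,

$$p|J^i|^{p-1}v\,a_i^{-\gamma}\le\kappa U_i/a_i+Cv^pa_i^{(p-1-\theta)/2}.\tag{10}$$

*The case $p=2$.* The last power of $a_i$ in (10) is at most one. The drift of $U=\sum_iU_i$ is therefore at most $CU+C|R|^2\le C(U+1)$, with constants independent of $d$. Grönwall's inequality gives the stated bound, since $|J|^2\le U$ and $\gamma\le1$.

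*General $p$.* Here constants may depend on $d$. Absorb the diagonal term $\partial_ib_i\,J^i$ of $R^i$ into $CU_i$, and apply (10) to the rest. Since $a_i\ge\delta$ while $i$ is on, the drift of $U_i$ is at most

$$CU_i+C\Big(1+\sum_{j\ne i}U_j\Big)(a_i+\delta)^{-\theta/2}.$$

Let $\beta=3\theta/4$ and $k_i=2-(a_i+\delta)^{1-\beta}\in[1,2]$. By (6), the drift of $k_i$ is at most $C-c(a_i+\delta)^{-\beta}$. Consider

$$U=\sum_ik_i+\sum_iU_i\prod_{j\ne i}k_j.$$

The factors in each product have zero cross-variation. Since $\beta>\theta/2$, the negative terms from the $k_i$ absorb the singular terms above. Hence the drift of $U$ is at most $CU$, uniformly in $\delta$, and Grönwall's inequality applies. ∎

### A.4 Proof of Proposition 3.3

By the symmetry $x\mapsto1-x$, assume $\theta=\theta_0$. Equation (4) has the solution

$$J_T=e^{\int_0^Tb'}M_{0,T}J_0+\int_0^Te^{\int_s^Tb'}M_{s,T}\,\partial_\lambda b(X_s)\,ds.\tag{11}$$

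For each choice of $\lambda$, all contributions have the same sign. With $t_0=T/2$, it follows that $|J_T|\ge c|J_{t_0}|M_{t_0,T}$. Also, $J_{t_0}\ne0$ if $X$ stays in $(0,1)$ until $t_0$.

Now $\kappa<0$ in (9). Set $\omega=\sqrt{-\kappa}$ and $\varphi(y)=y^{-\gamma}(\frac12+\cos(\omega\log y))$. This function is positive inside $I=\{|\omega\log y|\le2\pi/3\}$ and vanishes at its endpoints. Direct computation gives

$$y\varphi''+(\theta+p)\varphi'+\frac{p(p-1)}{4y}\varphi=\frac{\omega^2}2\,y^{-\gamma-1}.$$

Let $\eta_t=\zeta(T-t)$ for a small constant $\zeta>0$. Let $U_t=M_{t_0,t}^p\,\varphi(X_t/\eta_t)$, stopped when $y=X_t/\eta_t$ reaches an endpoint of $I$. Before that time, its drift is

$$\eta_t^{-1}M^p_{t_0,t}\Big(\frac{\omega^2}2y^{-\gamma-1}+O(\zeta)\Big)\ge\frac c{\eta_t}U_t.$$

Since $\int^Tdt/\eta_t$ diverges, $\mathbb E_{t_0}U_t\to\infty$ as $t\to T$ whenever $X_{t_0}/\eta_{t_0}$ is interior to $I$. By (7), $M_{t_0,\cdot}$ is a martingale, so $\mathbb E_{t_0}M_{t_0,T}^p=\infty$ on this event. With positive probability, this event occurs and $X$ stays in $(0,1)$ until $t_0$. ∎

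### A.5 Proof of Lemma 4.4

Write $P=P^\theta_h$ and $Q=P^{\theta+1}_h$.

*Step 1: a weight that preserves length but has small moments.* Since $q\theta^2<(1-\theta)^2$, we can choose $\omega>0$ such that $m=\theta^2/4+\omega^2$ satisfies $qm<(1-\theta)^2/4$. Let $I=[l,u]=\{|\omega\log x|\le2\pi/3\}$, and define

$$g(x)=\Big(1+\frac{hm}x\Big)1_I(x),\qquad\psi(x)=x^{(1-\theta)/2},\qquad\varphi_0(x)=x^{-\theta/2}\Big(\frac12+\cos(\omega\log x)\Big).$$

Direct computation gives

$$L_{\theta+1}\varphi_0+\frac mx\varphi_0=\frac{\omega^2}2x^{-\theta/2-1}>0,\qquad L_\theta\psi+\frac{qm}x\psi=\Big(qm-\frac{(1-\theta)^2}4\Big)\frac\psi x<0.$$

Let $0\le\chi\le1$ be smooth, equal to one near $I$, and supported in $\{|\omega\log x|\le\pi\}$. On this support, $\varphi_0\le0$ outside $I$. Hence

$$g\varphi_0\ge(1+hm/x)\,\varphi_0\chi,\qquad \Psi:=(1+hm/x)^q\,\psi\chi\ge g^q\psi\ge g\psi.$$

For $f\in C_c^\infty(0,\infty)$, we have $P_h^\theta f=f+hL_\theta f+O(h^2)$ uniformly, and similarly for $Q$. We can therefore fix a small $h$ and $\rho\in(0,1)$ such that $Q(g\varphi_0)>\varphi_0$ and $P\Psi\le\rho\psi$ on the closed interval $I$. Adding a small constant to $\varphi_0$ gives a function $\varphi>0$ on $I$ with

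$$Q(g\varphi)>\varphi,\qquad P\Psi\le\rho\psi\qquad\text{on }I.\tag{12}$$

*Step 2: a notion of length that tolerates errors.* For small $\zeta>0$, define on $I$

$$H_\pm(x)=\int_l^x\varphi\ \pm\ \zeta\psi(x),\qquad V(y,y')=\big(H_-(y')-H_+(y)\big)_+.$$

For $\zeta$ small, both $H_\pm$ are increasing, $V(l,u)>0$, and $V(y,y')\le C(y'-y)_+$.

Since $g$ decreases on $I$, there is a finite measure $\nu$ on $I$ with $g=\int1_{[l,r]}\,\nu(dr)$. Let $\pi_r$ be the nearest-point projection onto $[l,r]$. If $H_+(l)<H_-(r)$, let $G^r_\pm(x)$ be the projection of $H_\pm(\pi_rx)$ onto $[H_+(l),H_-(r)]$. Otherwise let $G^r_\pm=0$. For all $y,y'$, in either order,

$$V(\pi_ry,\pi_ry')\ge G^r_-(y')-G^r_+(y).\tag{13}$$

To see this, suppose the right side is positive. Then $G_-^r(y')$ is above the lower end of its range, so $G^r_-(y')\le H_-(\pi_ry')$. Similarly, $G^r_+(y)\ge H_+(\pi_ry)$.

Put $G_\pm=\int G^r_\pm\,\nu(dr)$. These functions are bounded and Lipschitz. The functions $G^r_\pm$ agree outside $[l,r]$ and differ by at most $2\zeta\psi$ inside it. Hence

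$$G_+-G_-\le2\zeta g\psi\le2\zeta\Psi.$$

As $\zeta\to0$, we have $G_-'\to g\varphi$ in $L^1$ and $H_-'\to\varphi$ uniformly. Because $Q$ has a bounded density, (3) and (12) let us fix $\zeta$ so that $(PG_-)'\ge H_-'$ on $I$. For $y\le y'$ in $I$, it follows that

$$\begin{aligned}PG_-(y')-PG_+(y)&\ge H_-(y')-H_-(y)-2\zeta\rho\psi(y)\\&=H_-(y')-H_+(y)+2\zeta(1-\rho)\psi(y).\end{aligned}\tag{14}$$

The last term does not shrink as $y'-y\to0$, and it will absorb the solver's error. Choose $\delta>0$ so that

$$\delta\big(\|G_+\|_{BL}+\|G_-\|_{BL}\big)\le2\zeta(1-\rho)\psi(l),\qquad\delta\|\Psi\|_{BL}\le\tfrac12(1-\rho)\psi(l).\tag{15}$$

*Step 3: nested parameter intervals.* Let $r_0=u$. Let $r_1,r_2,\dots$ be independent with law $\nu/|\nu|$ and independent of everything else, where $|\nu|$ is the total mass. Adjoin $r_1,\dots,r_k$ to $\mathcal G_k$, which preserves (5). Inequality (5) also holds at a $\mathcal G_k$-measurable random $\lambda$, on the event $Y_k(\lambda)\in I$. This follows by approximating $\lambda$ with countably valued variables and using continuity.

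We use an elementary fact. Suppose $y<y'$ and a continuous function on a compact interval takes a value at most $y$ and a value at least $y'$. Then it maps some subinterval onto $[y,y']$, with endpoints going to endpoints. First and last hitting points give a measurable choice.

We construct nested intervals $\Lambda_k$ with endpoints $\lambda_k,\lambda_k'$, in either order, such that

$$Y_k(\Lambda_k)=[Y_k(\lambda_k),Y_k(\lambda'_k)]\subset[l,r_k].$$

Set $V_k=V(Y_k(\lambda_k),Y_k(\lambda_k'))$, with $V_k=0$ once the construction has stopped.

On the event $E=\{Y_0(\lambda_-)\le l,\ Y_0(\lambda_+)\ge u\}$, choose $\Lambda_0$ with image $[l,u]$. Otherwise stop. Given $\Lambda_k$, let

$$y=\pi_{r_{k+1}}Y_{k+1}(\lambda_k),\qquad y'=\pi_{r_{k+1}}Y_{k+1}(\lambda'_k).$$

If $V(y,y')=0$, stop. Otherwise $Y_{k+1}(\lambda_k)\le y<y'\le Y_{k+1}(\lambda_k')$, and we choose $\Lambda_{k+1}\subset\Lambda_k$ with image $[y,y']$.

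On $\{V_k>0\}$, apply (13), followed by (5), (14) and (15):

$$|\nu|\,\mathbb E[V_{k+1}\mid\mathcal G_k]\ge\mathbb E\big[G_-(Y_{k+1}(\lambda'_k))-G_+(Y_{k+1}(\lambda_k))\mid\mathcal G_k\big]\ge V_k.$$

Hence $|\nu|^N\,\mathbb EV_N\ge V(l,u)\,\mathbb P(E)$.

*Step 4: Hölder's inequality.* Absolute continuity and nesting give

$$V_N\le C\int_\Lambda|Y_N'|\prod_{k=0}^N1_{[l,r_k]}(Y_k)\,d\lambda.$$

Let $w=1_I(Y_0)\prod_{k=1}^Ng(Y_k)$. Averaging over the $r_k$ yields

$$\int_\Lambda\mathbb E\big[|Y'_N|\,w\big]\,d\lambda\ge c\,\mathbb P(E).$$

On the other hand, (5), (12) and (15) show that, on $\{Y_k\in I\}$,

$$\mathbb E[(g^q\psi)(Y_{k+1})\mid\mathcal G_k]\le\mathbb E[\Psi(Y_{k+1})\mid\mathcal G_k]\le\frac{1+\rho}2\,\psi(Y_k).$$

Iterating gives $\mathbb Ew^q\le C\big(\frac{1+\rho}2\big)^N$ for every $\lambda$. Hölder's inequality on $\Lambda\times\Omega$ completes the proof. ∎

### A.6 Proof of Theorem 4.2

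By symmetry, assume $p>p_*(\theta)$, where $\theta$ is the value of $\theta_0$ at some point of $\Lambda$. Take $h,\delta,l,u$ from Lemma 4.4.

*Step 1: scaling.* The process $X_{\eta t}/\eta$ solves

$$dY=b(\eta Y)\,dt+\sqrt{2Y(1-\eta Y)}\,dW.$$

As $\eta\to0$ and $\theta_0\to\theta$, it converges in law to the diffusion generated by $L_\theta$. This follows from tightness and uniqueness for the limit equation, and it is uniform over compact sets of starting points and parameters.

So there is $\xi\in(0,1/2)$ with the following property. Suppose that

$$\eta\le\xi,\qquad|\theta_0-\theta|\le\xi,\qquad|t/\eta-h|\le\xi,\qquad|\eta'/\eta-1|\le\xi.$$

Then for $x\in[l/2,2u]$, the law of $X_t/\eta'$ given $X_0=\eta x$ is within $\delta/2$ of $P^\theta_h(x,\cdot)$ in bounded-Lipschitz distance. Shrink $\Lambda$ so that $|\theta_0-\theta|\le\xi$ on it, and call its endpoints $\lambda_\pm$.

*Step 2: the parameter affects when the allele is lost.* Let $\tau$ be the hitting time of $0$. The scale and speed formula gives

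$$\mathbb E\tau=\int_0^{x_0}\int_y^1\exp\Big(\int_y^z\frac ba\Big)\frac{dz}{a(z)}\,dy<\infty.$$

This is strictly monotone in each of the four parameters. Thus the laws of $\tau$ at $\lambda_-$ and $\lambda_+$ differ.

The function $t\mapsto\mathbb P(\tau>t)$ is real analytic for $t>0$. Indeed, the killed semigroup is self-adjoint in $L^2$ of the finite speed measure, and evaluation at $x_0$ is continuous on the domain of its generator. After swapping $\lambda_\pm$ if necessary, there is therefore $T_0\le T/2$ with

$$\mathbb P_{\lambda_-}(\tau\le T_0)>\mathbb P_{\lambda_+}(\tau\le T_0).$$

*Step 3: entering the window.* Choose $\eta_0\le\xi$ so small that $h\eta_0/\xi\le T/8$ and

$$\mathbb P_{\lambda_-}(\tau\le T_0)>\mathbb P_{\lambda_+}\Big(\min_{[0,T_0]}X\le u\eta_0\Big).$$

By path continuity, some finite set $F\subset[0,T_0]$ satisfies

$$\mathbb P_{\lambda_-}\big(\min_FX<l\eta_0\big)>\mathbb P_{\lambda_+}\big(\min_FX\le u\eta_0\big).$$

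As $\varepsilon\to0$, the solver's values at the grid points nearest to $F$ converge jointly in law to $(X_t)_{t\in F}$, uniformly over solvers. To see this, apply condition 2 repeatedly to products of Lipschitz functions. The semigroup preserves Lipschitz functions, by the argument following (8).

The portmanteau theorem and a union bound now give, for small $\varepsilon$, a grid time $t_0\le T/2+\varepsilon$ with

$$\mathbb P\big(\tilde X_{t_0}(\lambda_-)<l\eta_0,\ \tilde X_{t_0}(\lambda_+)>u\eta_0\big)\ge c_0.\tag{16}$$

The constant $c_0>0$ depends on neither $\varepsilon$ nor the solver.

*Step 4: shrinking the window.* Let $K=\max(1/\xi,2/\delta,2/h)$. For $\eta\in[K\varepsilon,2K\varepsilon]$, put

$$\eta_k=\max\big((1-\xi)^k\eta_0,\ \eta\big),\qquad t_k=t_0+h\sum_{j<k}\eta_j.$$

The geometrically shrinking steps take total time at most $T/8$. For small $\varepsilon$ we can arrange $t_N=T$. Take the largest $N$ with $t_N\le T$ at $\eta=K\varepsilon$, and then increase $\eta$ continuously. This choice satisfies $Nh\eta\ge T/4$, so $N\ge c/\varepsilon$.

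Round each $t_k$ to a nearest grid point and set $Y_k=\tilde X_{t_k}/\eta_k$. Each scaled time lag is within $\varepsilon/\eta\le\xi$ of $h$. Rescaling a test function turns the solver's error into at most $\varepsilon/\eta\le\delta/2$. Together with Step 1, this proves (5).

Lemma 4.4 and (16) give

$$\Big(\int_\Lambda\mathbb E|\partial_\lambda\tilde X_T|^p\,d\lambda\Big)^{1/p}\ge c\,\varepsilon\,e^{c/\varepsilon}.$$

Decreasing $c$ and $\varepsilon_0$ absorbs the prefactor. ∎

### A.7 Proof of Proposition 4.3

*Above the threshold.* By Theorem 3.1, increments of $X_t$ in $\lambda$ are Bochner integrals of $J_t$. So $X_t$ has a version that is absolutely continuous in $\lambda$. The exact solution is then a solver, and Theorem 3.2 gives the constant bound.

*A smoothing estimate.* Let $f$ be smooth and $1$-Lipschitz, and let $v_t=S_tf$. By (7) and (11),

$$v_t'(x)=\mathbb E_x\big[f'(\hat X_t)\,e^{\int_0^tb'(\hat X_s)ds}\big],$$

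where $\hat X$ has drift $b+a'$ and diffusion coefficient $\sigma$.

Run two copies of $\hat X$ independently until they meet, and together afterwards. Their gap $\Delta\ge0$ has drift at most $C\Delta$. Hence $\mathbb E\Delta_s\le C\Delta_0$, and $\Delta$ reaches $1/2$ before time $T$ with probability at most $C\Delta_0$.

Since $a(x)+a(y)\ge a(|x-y|)$, we have $d\langle\Delta\rangle\ge\Delta\,ds$ while $\Delta\le1/2$. For a large constant $K$, the process $\exp(-K\Delta_s/(t-s))$ is therefore a submartingale until $\Delta$ reaches $1/2$. Letting $s\to t$ gives $\mathbb P(\Delta_t>0)\le C\Delta_0/t$. Consequently $|v_t''|\le C/t$ on $(0,1)$.

*The solver.* Let $\tilde X$ solve (1) with $\sigma$ replaced by

$$\sigma_\eta=\frac{\sqrt2\,a}{\sqrt{a+\eta}}.$$

This coefficient is smooth on $[0,1]$ and vanishes at the endpoints. Thus $\tilde X$ stays in $(0,1)$ and is smooth in $\lambda$. Since $|\sigma_\eta'|^2\le2/\eta$, Grönwall's inequality gives $\mathbb E|\partial_\lambda\tilde X_T|^2\le e^{C/\eta}$.

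The second-order coefficients of the two generators differ by at most $\eta$. For $t>\eta^2$, apply Itô's formula to $v_{t-s}(\tilde X_s)$ on $[0,t-\eta^2]$. Over a time span of at most $\eta^2$, either process moves by $O(\eta)$ in mean. So for every starting point and every $t\le T$,

$$|\mathbb E_xf(\tilde X_t)-S_tf(x)|\le C\eta\int_{\eta^2}^T\frac{ds}s+C\eta\le C\eta\log(1/\eta).$$

The bound extends to all $1$-Lipschitz $f$ by approximation. Take $\eta=c\,\varepsilon/\log(1/\varepsilon)$ with $c$ small. The Markov property then gives condition 2 of Definition 4.1. ∎
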